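# Safe Opponent-Exploitation Search at a Cost Polynomial in Game Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A restricted Nash response gives the best trade-off between exploiting an opponent model and staying safe, but it must be computed over the whole game. Existing real-time search methods avoid that computation by giving up optimality. We show that this is unnecessary in zero-sum games with independent private hands and public moves, such as poker. Our algorithm, Martingale Exploitation Search (MES), uses rollouts of the model, subgame solves, and the opponent-independent equilibrium value function. Given a budget $\varepsilon$ and an accuracy $\delta$, every run has exploitability at most $\varepsilon+\delta$. Its expected payoff against the model is within $\delta$ of the best $\varepsilon$-safe joint refinement of all subgames. Although the number of subgames can be exponential in their depth $H$, the cost at fixed accuracy is polynomial in $H$ for a fixed number of hands, and quasi-polynomial in $H$ and the number of hands together. We also prove that the exponent must depend on the accuracy. Even with unlimited preprocessing, search can require $H^{\Omega(\log(1/\delta))}$ model queries in perfect-information games and $2^{\Omega(\delta^{-1/4})}$ queries with private hands.

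## 1 Introduction

Real-time search lets an agent play games that are too large to solve in advance. In imperfect-information games, it re-solves the part of the game that is reached and summarizes the rest by a blueprint or an equilibrium value function [Burch et al., 2014, Moravčík et al., 2017, Brown and Sandholm, 2017, Brown et al., 2020].

Against a weak opponent, equilibrium is the wrong target. Given an opponent model, one wants the highest payoff against it among strategies with exploitability at most $\varepsilon$. Restricted Nash responses (RNR) trace this Pareto frontier [Johanson et al., 2007], but each new model requires a new solution of the entire game. Liu et al. [2022] proposed Safe Exploitation Search (SES) to replace that computation by search. Their guarantees compare SES with an equilibrium refinement. They leave open the question behind the proposal: **can real-time search reach the frontier itself, at a cost far below that of solving the game?**

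The obstacle is that all subgames share one risk budget. Risks behind different chance outcomes are averaged, the opponent collects the largest of the risks behind his own actions, and a weakness in one subgame can be offset in another. Correct play in one subgame therefore depends on the model in subgames that are never reached. If the subgames begin after $H$ moves, both enumeration and sparse sampling take time exponential in $H$.

In this paper, we answer the question for games with independent private hands and public moves. We present **Martingale Exploitation Search (MES)**, which comes within $\delta$ of the frontier of joint subgame refinements in both safety and exploitation. With $k$ hands and bounded branching, its cost is
$$(2kH/\delta)^{O(T)},\qquad T=\min\{k/\delta^{6},\ \log^3(2kH)/\delta^{5}\}.$$
For fixed $k$ and $\delta$, this is polylogarithmic in the size of a full tree of depth $H$. MES also competes with strategies that deviate from the blueprint at any depth, provided that they increase its reach probabilities by a bounded factor. To our knowledge, it is the first search method with a near-optimal trade-off and a cost subexponential in depth.

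The method rests on two observations. First, a safe strategy can be encoded by two martingales whose norms do not grow with $H$, so few gradient steps suffice to optimize them. Second, these martingales only need to be feasible on paths that are typical *under the model*. A switching rule then makes them safe against *every* opponent, without accumulating error along the path.

We complement the algorithm with two unconditional lower bounds. The degree of the polynomial in $H$ must grow as $\delta\to0$, and exponential dependence on a power of $1/\delta$ is unavoidable.

## 2 Related work

**Safe opponent exploitation.** McCracken and Bowling [2004] study $\varepsilon$-safe best responses. Johanson et al. [2007] compute them by RNR, and Ponsen et al. [2011] give a sampling version. These methods solve the full game. Ganzfried and Sandholm [2015] use such responses in repeated play. Li and Huang [2026] certify each candidate response by a best response over the full tree.

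**Exploitation by search.** SES [Liu et al., 2022] and the method of Ge et al. [2024] bound the additional exploitability caused by refining subgames separately. Milec et al. [2021] combine RNR with an equilibrium value function. They guarantee the game value against the model and bound exploitability in terms of the gain, but ignore the model beyond the depth limit. Milec et al. [2025] use strategy portfolios to adapt beyond that limit. Their optimality result requires portfolios containing all undominated pure strategies. MES keeps the ordinary value function, yet accounts for mistakes at every depth.

**Long-horizon stochastic optimization.** Sparse sampling is exponential in the horizon [Kearns et al., 2002]. Goldberg and Chen [2018] solve optimal stopping in polynomial time at fixed accuracy. We take the recursive, on-demand evaluation of gradient iterates from Cetin et al. [2025] and Zhang and Jaillet [2025]. Their efficient regimes allow a total error proportional to the horizon, whereas we need constant total error and safety against an adversary who changes the law of the path. Optimizing a pathwise maximum over martingales comes from Rogers [2002] and Haugh and Kogan [2004]. Describing strategies by promised values goes back to Abreu et al. [1990] and also underlies safe re-solving.

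## 3 Notations and background

**Games.** Chance deals a hand $t\in[k]$ to the opponent P1 with distribution $\mu$, and independently a hand $s\in[k]$ to the searching player P2. All later moves are public. The sequence of moves so far is the *public state* $h$. It determines who acts, the legal actions, and the chance probabilities. The game is finite and zero-sum, and P2's payoff $u$ lies in $[0,1]$. Let $u^*$ be the game value. The **exploitability** of a strategy is $\exp(\sigma_2')=u^*-\min_{\sigma_1}u(\sigma_1,\sigma_2')$. The strategy is **$\varepsilon$-safe** if this is at most $\varepsilon$.

This class contains Liar's Dice and, for $k=1$, all perfect-information games with chance. It also contains hold'em after a simple change: draw cards independently, deal the whole board even after a fold, and pay $0$ if two cards coincide. This multiplies every expected payoff by the same constant, which is about $1/2$ in Texas hold'em.

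The **trunk** consists of the states of depth less than $H\ge1$. Each has at most $A\ge2$ children. The states of depth $H$ are the roots of the **subgames** $S\in\mathbb S$. A subgame may be large or may be a single terminal state. Short paths are padded with forced chance moves. P2 has a **blueprint** $\sigma_2$, which need not be safe.

**Models.** An opponent model specifies P1's behavior in the trunk. In each subgame it either specifies his behavior, as in RNR, or leaves him free to best respond, as in SES. Let $\hat u(\sigma_2')$ be P2's minimum payoff over the P1 strategies consistent with the model.

**Definition 3.1.** Let $\pi^{\sigma_2'}(s,h)$ be the product of P2's action probabilities along $h$. For $C\ge1$, a strategy $\sigma_2'$ is *$C$-covered* if $\pi^{\sigma_2'}(s,h)\le C\pi^{\sigma_2}(s,h)$ for all $s$ and all $h$ of depth at most $H$. Define
$$\mathrm{OPT}(\varepsilon,C)=\max\{\hat u(\sigma_2'):\ \sigma_2'\text{ is $\varepsilon$-safe and $C$-covered}\}.$$

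Every strategy that follows the blueprint in the trunk is $1$-covered. Thus $\mathrm{OPT}(\cdot,1)$ is the frontier of all joint subgame refinements, including every output of SES.

**Cost.** A **query** reveals the model at one trunk state or in one subgame. A search algorithm is a randomized procedure that makes queries and chooses P2's actions during one play. It may preprocess the game without limit before the model is chosen. For each model, it induces a mixed strategy.

**The reference law.** Let $P$ be the law of $(s,h_H)$ when the model plays against the blueprint. Write $E$ for its expectation and $h_j$ for the depth-$j$ prefix of $h_H$. Unless stated otherwise, we consider only states and pairs $(s,h)$ of positive probability. Given $h$, the two hands are independent, with posteriors $b_h(s)$ and $\hat p_h(t)$. Put $p(a|h)=P(ha\mid h)$. Given $(s,h)$, the next move has law $\sigma_2(\cdot|s,h)$ if P2 acts, and $p(\cdot|h)$ otherwise. A **rollout** is a sample of $h_H$ from $P(\cdot|h)$ or $P(\cdot|s,h)$. It takes at most $H$ queries. We write $\mathbb E$ for expectation over the algorithm's rollouts.

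## 4 Method

Fix $\varepsilon\in[0,1]$, $\delta\in(0,1)$ and $C\ge1$. We first describe the object that MES optimizes and state the guarantees. We then explain how that object is computed and played.

### 4.1 Martingale Exploitation Search

Let $x\ge0$ be a vector of weights on P2's hands, and let $\tau$ be a continuation strategy of P2 from $h$. Its weighted guarantee against hand $t$ is
$$W_h(t;x,\tau)=\min_\rho\sum_s b_h(s)\,x(s)\,u(\rho,\tau\mid s,t,h),$$
where $\rho$ ranges over P1's continuations. For a subgame $S$, define $\hat W_S(x,\tau)$ by restricting this minimum to continuations consistent with the model and averaging over $t\sim\hat p_S$.

The set of weights and promises that P2 can honor at $h$ is
$$K_h=\{(x,m):\ x\ge0,\ \text{and some }\tau\text{ has }W_h(t;x,\tau)\ge m(t)\text{ for all }t\}.$$
We make two additions:

- At the root, we also require $\sum_t\mu(t)m(t)\ge u^*-\varepsilon$.
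- At a subgame $S$, points have a third coordinate $g$, and the same $\tau$ must satisfy $g\le\min\{C,\hat W_S(x,\tau)\}$.

Each $K_h$ is a nonempty polyhedron, because the conditions are linear in $x(s)$ times the realization plan of $\tau$. We measure distances in the norms
$$|(x,m,g)|_q=\Big(\|x\|_{L^2(b_h)}^q+\sum_t|m(t)|^q+|g|^q\Big)^{1/q},\qquad 2\le q\le\infty,$$
omitting $g$ in the trunk. Write $d_q$ for the corresponding distance and $\langle\cdot,\cdot\rangle_h$ for the inner product of $|\cdot|_2$.

A **projection** finds a nearest point of $K_h$, and we treat projections as exact. In a subgame, this is a convex program on that subgame alone. In the trunk, it needs only the equilibrium value function $V_h(x,y)=\max_\tau\sum_ty(t)W_h(t;x,\tau)$ used in depth-limited search, which does not depend on the model. Indeed, by the minimax theorem, the promises $m$ can be honored exactly when $\sum_ty(t)m(t)\le V_h(x,y)$ for all $y\ge0$.

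Let $\mathcal H$ be the space of triples $Z=(X,M,G)$, where $X(s,h_H)\in\mathbb R$, $M(h_H)\in\mathbb R^k$ and $G(h_H)\in\mathbb R$. Give it the Hilbert norm
$$\|Z\|^2=E\Big[X^2+\sum_tM_t^2+G^2\Big].$$
Extend $Z$ to the trunk by $X(s,h)=E[X|s,h]$ and $M(h)=E[M|h]$. This gives a point $Z(h)$ at every state.

A **plan** is an element of $\mathcal H$ with the following properties:

- $X(s,h_0)=1$ for all $s$, and $X$ changes only when P2 moves.
- $M$ does not change when P1 moves.

Here $X$ proposes a ratio between P2's new reach and the blueprint's. The vector $M$ holds the payoffs promised against each P1 hand, and $G$ is the payoff claimed against the model. Plans form an affine space $Z^\circ+\mathcal L$, where $Z^\circ=(1,0,0)$. The **violation** of a plan along a path is
$$d=\max_{0\le j\le H}d_\infty\big(Z(h_j),K_{h_j}\big).$$

MES looks for a plan with large $EG$ and small $Ed$. Let $\sigma_2'$ be the strategy that it plays, given its rollouts.

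**Theorem 4.1.** *(safety) For every model, every blueprint and every outcome of the rollouts,*
$$\exp(\sigma_2')\le\varepsilon+\delta.$$
*This remains true if the optimization of the plan is stopped early.*

**Theorem 4.2.** *(opponent exploitation) If some $C$-covered strategy is $\varepsilon$-safe, then*
$$\mathbb E\,\hat u(\sigma_2')\ge \mathrm{OPT}(\varepsilon,C)-\delta.$$

**Theorem 4.3.** *(efficiency) In one play, MES uses one final re-solve and at most $(HAkC/\delta)^{O(T)}$ queries, projections and arithmetic operations, where*
$$T=\min\Big\{\frac{kC^3}{\delta^6},\ \frac{C^4\log^3(2kH)}{\delta^5}\Big\}.$$

The proofs are in Appendix B. Unlike the safety bound for SES, Theorem 4.1 does not require the model to be close to an equilibrium. The theorems have three further consequences.

**Exact budgets.** For $\varepsilon>0$, run MES with accuracy $\delta'=\varepsilon\delta/2$, but play an equilibrium instead with probability $\delta'/(\varepsilon+\delta')$. Exploitability is convex, so this mixture is $\varepsilon$-safe. It loses at most $\delta'+\delta'/\varepsilon\le\delta$ relative to $\mathrm{OPT}(\varepsilon,C)$.

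**The unrestricted frontier.** Suppose that P2 acts at most $D$ times on each trunk path. The uniform blueprint then covers every strategy with $C=A^D$. MES approximates the full-game frontier, however often P1 and chance move.

**Making any exploiter safe.** Let the subgames be the terminal states, let the blueprint be any black-box strategy, and put $C=1$. MES consults the black box only at the states that it inspects. The result is always $(\varepsilon+\delta)$-safe. If the black box was $\varepsilon$-safe, at most $\delta$ of its payoff against the model is lost in expectation.

### 4.2 Computing the plan

Martingale increments are orthogonal. Hence the orthogonal projection $\Pi$ onto $\mathcal L$ keeps the permitted increments of $f=(f^X,f^M,f^G)$ and discards the others:
$$
\begin{aligned}
(\Pi f)^X&=\sum_{j:\ \text{P2 acts at }h_j}\Big(f^X(s,h_{j+1})-\sum_a\sigma_2(a|s,h_j)f^X(s,h_ja)\Big),\\
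(\Pi f)^M&=f^M(h_0)+\sum_{j:\ \text{P1 does not act at }h_j}\Big(f^M(h_{j+1})-\sum_ap(a|h_j)f^M(h_ja)\Big),\\
(\Pi f)^G&=f^G.
\end{aligned}\tag{1}
$$
The sums run over $j<H$, and values at trunk states are the partial sums. Define $\hat\Pi$ by replacing each conditional mean $f^X(s,h)$ or $f^M(h)$ with an average over $N$ independent rollouts. The same estimate is used wherever that mean occurs. The increments are still centered exactly, so $\hat\Pi f\in\mathcal L$ for every outcome.

Our objectives have the form $F(Z)=E\,\phi(Z(h_0),\dots,Z(h_H))$, with $\phi$ convex on each path. Let $\xi=(\xi_0,\dots,\xi_H)$ be a subgradient of $\phi$, viewed as a function of $h_H$. Put
$$\Lambda\xi=\sum_{j=0}^HE[\xi_j\mid h_j]\in\mathcal H.$$
Here the $x$-part of each vector $E[\xi_j|h_j]$ is evaluated at $s$, and a missing $g$-part is zero. Conditioning on $(s,h_j)$ and then on $h_j$ gives
$$\langle\Lambda\xi,\Delta\rangle=E\sum_j\langle\xi_j,\Delta(h_j)\rangle_{h_j}\qquad(\Delta\in\mathcal H).\tag{2}$$
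Thus $\Lambda\xi$ is a subgradient of $F$. Define $\hat\Lambda$ by using $N$ independent rollouts for each conditional mean.

MES starts at $Z^1=Z^\circ$. At iteration $n$ it forms $\Gamma^n=\hat\Pi\hat\Lambda\xi^n$, where $\xi^n$ is taken at $Z^n$. Every application of a sampled operator has its own rollouts. MES uses whichever of the following rules needs fewer iterations. Their parameters are listed in Appendix A.

**Rule A (subgradient steps).** Take
$$F(Z)=-EG+\lambda E\max_jd_2(Z(h_j),K_{h_j}).$$
Set $Z^{n+1}=Z^n-\eta\Gamma^n$, and output the average iterate.

**Rule B (conditional gradient steps).** This rule follows Frank and Wolfe [1956]. With $q$ of order $\log(2kH)$, take
$$F(Z)=-EG+\lambda E\Big[\Big(\sum_jd_q(Z(h_j),K_{h_j})^q\Big)^{2/q}\Big].$$
Let $f^n=-C\,\mathrm{sign}(\Gamma^n)$ coordinatewise and $\eta_n=2/(n+1)$. Set
$$Z^{n+1}=(1-\eta_n)Z^n+\eta_n(Z^\circ+\hat\Pi f^n),$$
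and output the last iterate.

Under both rules, every iterate is a plan. A plan is never stored in full. Its value at a state is computed recursively when needed.

### 4.3 Playing the plan

A computed plan can be far from feasible on paths of tiny probability, and an adversary can steer play toward them. The following steps turn any plan into a safe strategy. Put $\theta=\delta/5$.

1. **Repair the weights.** Set $Y(s,h_0)=1$, and keep $Y$ unchanged unless P2 moves. When P2 moves, set
$$Y(s,ha)=\big(Y(s,h)+X(s,ha)-X(s,h)-c\big)^+,$$
where $c\ge0$ is the least number for which $\sum_a\sigma_2(a|s,h)Y(s,ha)=Y(s,h)$. Such a $c$ exists because the sum is continuous in $c$, is at least $Y(s,h)$ at $c=0$, and eventually vanishes.

2. **Measure the defect.** Put
$$r(h)=d_\infty(Z(h),K_h)+\sum_sb_h(s)\,|Y(s,h)-X(s,h)|.$$
Let $\tau_h$ be a continuation that honors a point of $K_h$ nearest to $Z(h)$ in $|\cdot|_\infty$. In the trunk, finding $\tau_h$ is an ordinary safe re-solve [Burch et al., 2014].

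3. **Anticipate large defects.** At trunk states where chance or P2 acts, put
$$o(h)=\sum_ap(a|h)\,r(ha)\,\mathbf 1\{r(ha)>\theta\}.$$
At all other states, put $o(h)=0$.

4. **Play until a switch.** If $r(h_0)>\theta$, play an equilibrium. Otherwise, on arriving at $h$, switch permanently to $\tau_h$ if any of the following holds:
   - $h\in\mathbb S$;
   - $r(h)>\theta$;
   - the sum of $o$ over $h$ and its ancestors exceeds $\theta$.

   If there is no switch and P2 acts, she chooses $a$ with probability $\sigma_2(a|s,h)Y(s,ha)/Y(s,h)$. If P1 acts and chooses an $a$ with $p(a|h)=0$ or $r(ha)>\theta$, P2 switches to $\tau_h$, the continuation of the state *before* that move.

## 5 Lower bounds

We call a search algorithm *$(\varepsilon,\delta)$-optimal* for a game if, for every model, its induced strategy is $(\varepsilon+\delta)$-safe and earns at least $\mathrm{OPT}(\varepsilon,1)-\delta$ against the model. The bounds below use fully specified models. They allow unlimited preprocessing and computation, so no blueprint or opponent-independent value function avoids them.

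### 5.1 Dependence on depth

**Theorem 5.1.** *Fix an integer $D\ge1$, and put $\varepsilon=8^{-D}/4$ and $\delta=32^{-D}/64$. For all large $H$, there is a perfect-information game with $A=2$ and constant-size subgames in which every $(\varepsilon,\delta)$-optimal search makes $\Omega_D(H^{D/8})$ queries.*

The degree of the polynomial in Theorem 4.3 must therefore be $\Omega(\log(1/\delta))$. In particular, it is not enough to read the model in the current subgame and within a bounded distance of the path played. On the hard instances, both an equilibrium and a best response can be played with no queries, so all of the difficulty comes from the trade-off between them.

### 5.2 Dependence on accuracy and coverage

**Theorem 5.2.** *For every integer $D\ge1$, there is a game with $H=2D$, with $k$, $A$ and subgame sizes polynomial in $D$, in which every $(0,\delta)$-optimal search makes at least $2^D$ queries for some $\delta=\Theta(D^{-4})$.*

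Together with Theorem 4.3, this determines the worst-case query cost as $2^{\delta^{-\Theta(1)}}$ when $H$, $A$ and $k$ are bounded by a sufficiently large polynomial in $1/\delta$.

Some dependence on $C$ is also necessary. Let P2 choose one of $C$ leaves of a binary tree, with a uniform blueprint, and then let P1 choose a payoff of $0$ or $1$. Every strategy is $0$-safe and $C$-covered. If the model pays $1$ at a single unknown leaf, earning $1/2$ requires at least $C/2-1$ queries.

## 6 Conclusion

In games with independent hands and public moves, real-time search can approach the optimal trade-off between safety and exploitation while inspecting a tiny part of a deep game. Safety holds for every model and at every stage of the optimization.

The results have limitations. The exponents are too large for direct use, and the cost counts each exact projection as one operation. For fixed $k$, the optimal degree in $H$ is only known to lie between $\Omega(\log(1/\delta))$ and $O(\delta^{-6})$. There is also a large gap between our upper and lower bounds in $C$. Games with arbitrary hidden actions remain open.

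## A Algorithm

Put $\gamma=\delta^2/(100C)$. The quantities $N$, $T_A$ and $T_B$ below are rounded up to integers.

**Rule A** uses
$$\lambda=\frac4\gamma,\qquad \eta=\frac{\delta}{20(\lambda+1)^2},\qquad N=(H+2)^2,\qquad T_A=\frac{4(k+2)C}{\eta\delta}=O\Big(\frac{kC^3}{\delta^6}\Big).$$
It outputs the average of $Z^1,\dots,Z^{T_A}$.

**Rule B** uses $n_0=(H+1)(k+1)+1$, $q=\lceil\ln n_0\rceil+1$, $R=6qC$, and
$$\lambda=\frac4{\gamma^2},\qquad N=(k+2)\Big(\frac{16C(H+2)(2\lambda R+1)}{\delta}\Big)^2,\qquad T_B=\frac{32\lambda qR^2}{\delta}=O\Big(\frac{C^4q^3}{\delta^5}\Big).$$
It outputs $Z^{T_B}$.

**Algorithm 1: one play of MES**

1. Choose the rule with fewer iterations, and create an empty table of rollouts.
2. At the current public state, evaluate the output plan there and at its children by recursion on the iteration number. Draw each rollout on first use and keep it in the table.
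3. Compute $Y$, $r$ and $o$, and apply step 4 of Section 4.3.
4. If no switch occurs, return to step 2 at the next state. Otherwise follow the selected continuation to the end.

Drawing rollouts on first use is equivalent to drawing all of them before the deal. We may therefore analyze a single plan defined on the whole trunk, independent of the hands and of P1's actual moves.

## B Proofs

### B.1 Proof of Theorem 4.1

Fix any plan. If $r(h_0)>\theta$, then P2 plays an equilibrium, so assume $r(h_0)\le\theta$.

Let $(x,m)$, or $(x,m,g)$ in a subgame, be the point honored by $\tau_h$. Payoffs lie in $[0,1]$, so replacing $x$ by $Y(\cdot,h)$ changes $W_h$ and $\hat W_h$ by at most
$$\sum_sb_h(s)\,|x(s)-Y(s,h)|\le r(h).$$
Also, $m$ and $g$ are coordinatewise within $r(h)$ of $M(h)$ and $G(h)$. Hence
$$W_h(t;Y,\tau_h)\ge M_t(h)-2r(h),\qquad \hat W_S(Y,\tau_S)\ge G(S)-2r(S).\tag{3}$$

Fix a hand $t$ and any P1 strategy. Let $Q$ be the law of the public path up to the switch when P1 follows that strategy and all other moves follow $p$. Before the switch, P2's reach is $Y(s,h)\pi^{\sigma_2}(s,h)$. The true probability of $(s,h)$ given $t$ is therefore $Q(h)b_h(s)Y(s,h)$.

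Let $h^*$ be the state whose continuation is used. The guarantee of $\tau_{h^*}$ also applies when the switch follows a move of P1, because that move is one of the options in the minimum defining $W_{h^*}$. By (3), P2's payoff against $t$ is at least
$$E_Q\big[M_t(h^*)-2r(h^*)\big].$$

The process $M_t$ is constant across P1's moves and has centered increments under $p$ at other moves. Thus $E_QM_t(h^*)=M_t(h_0)$.

The event $r(h^*)>\theta$ can occur only immediately after a move of chance or P2 from a state where no switch took place. Summing over those states gives
$$E_Q\big[r(h^*)\mathbf 1\{r(h^*)>\theta\}\big]=E_Q\sum_{h\text{ passed without a switch}}o(h)\le\theta.$$
The inequality holds on every path by the switching rule. Hence $E_Qr(h^*)\le2\theta$.

Finally, the root constraint and $r(h_0)\le\theta$ give $\sum_t\mu(t)M_t(h_0)\ge u^*-\varepsilon-\theta$. Averaging over $t$, P2 earns at least $u^*-\varepsilon-5\theta=u^*-\varepsilon-\delta$. ∎

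### B.2 Proof of Theorem 4.2

Write $\mathrm{OPT}=\mathrm{OPT}(\varepsilon,C)$. We first encode an optimal strategy as a plan whose norm does not depend on $H$.

**Lemma B.1.** *There is a plan $Z^*$ with all coordinates in $[0,C]$ such that $Z^*(h)\in K_h$ for all $h$, $EG^*=\mathrm{OPT}$, and $\|Z^*\|^2\le(k+2)C$.*

**Proof.** Let $\sigma^*$ attain $\mathrm{OPT}$, and put $X^*(s,h)=\pi^{\sigma^*}(s,h)/\pi^{\sigma_2}(s,h)$. By coverage, $X^*\in[0,C]$, and $\sigma^*$ has zero reach wherever the blueprint does. Hence $X^*$ is a martingale that starts at $1$ and changes only when P2 moves.

Put $w_t(h)=W_h(t;X^*(\cdot,h),\sigma^*)$. If P1 acts at $h$, then $w_t(h)\le w_t(ha)$ for every $a$. Otherwise,
$$w_t(h)=\sum_ap(a|h)w_t(ha).$$
This holds because P1 can minimize separately after each public move, and because at a move of P2,
$$p(a|h)\,b_{ha}(s)\,X^*(s,ha)=b_h(s)\,X^*(s,h)\,\sigma^*(a|s,h).$$

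Set $M^*_t(h_0)=w_t(h_0)$ and keep $M_t^*$ unchanged at P1's moves. At other moves, set $M^*_t(ha)=M^*_t(h)w_t(ha)/w_t(h)$, or $0$ if $w_t(h)=0$. Then $M^*$ is a martingale, and induction gives
$$0\le M^*_t(h)\le w_t(h)\le E[X^*|h].$$

Set $G^*(S)=\hat W_S(X^*(\cdot,S),\sigma^*)$, which lies between $0$ and $E[X^*|S]$. Then $EG^*=\hat u(\sigma^*)$. The strategy $\sigma^*$ honors every $Z^*(h)$, and the root constraint is exactly its $\varepsilon$-safety. Each of the $k+2$ coordinates of $Z^*$ lies in $[0,C]$ and has mean at most $1$, so each has second moment at most $C$. ∎

Since $\Pi Z^\circ=0$, we have $Z^*-Z^\circ=\Pi Z^*$. Under either rule, $F(Z^*)=-\mathrm{OPT}$.

Next we bound what is lost by playing an imperfect plan.

**Lemma B.2.** *Every plan satisfies $EG\le1+2Ed$, and the strategy of Section 4.3 satisfies*
$$\hat u(\sigma_2')\ge EG-2\theta-(1+6C/\theta)\,Ed.$$

**Proof.** Let $(x,m,g)$ be a point of $K_S$ nearest to $Z(S)$. It satisfies $x\ge0$ and $g\le\min\{C,\sum_sb_S(s)x(s)\}$. Writing $X^-=\max\{-X,0\}$, we get
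$$G\le E[X|S]+2d,\qquad G\le C+d,\qquad E[X^-|S]\le d.\tag{4}$$
The first assertion follows from $EX=1$.

We claim that $Y\le X^+$ everywhere. If $Y(s,h)=0$, then $Y$ vanishes at all children. If $Y(s,h)>0$, induction gives $Y(s,h)\le X(s,h)$, and the definition of $Y$ gives $Y(s,ha)\le X(s,ha)^+$. This proves the claim, so $(Y-X)^+\le X^-$. Since $Y-X$ is a martingale with mean zero, at depth $H$ we have
$$E|Y-X|=2E(Y-X)^+\le2Ed.$$

Let $J$ be the first $j$ with $r(h_j)>\theta$, or $H$ if there is none. Optional stopping for the submartingale $|Y-X|$ gives $Er(h_J)\le3Ed$. By the definition of $o$,
$$E\sum_{j<J}o(h_j)\le E\big[r(h_J)\mathbf 1\{r(h_J)>\theta\}\big]\le3Ed.$$
Call a path *bad* if $r(h_J)>\theta$ or $\sum_{j<J}o(h_j)>\theta$. Markov's inequality gives $P(\text{bad})\le6Ed/\theta$.

On every other path, the switch happens at the subgame $S$, where $r(S)\le\theta$. Payoffs on bad paths are nonnegative. By (3) and (4),
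$$\hat u(\sigma_2')\ge E\big[\mathbf 1\{\text{not bad}\}(G-2\theta)\big]\ge EG-2\theta-C\,P(\text{bad})-Ed.\qquad∎$$

The next lemma controls the sampling error.

**Lemma B.3.** *Fix $f$ and $\xi$, and put $\beta^2=E\sum_j|\xi_j|_2^2$. The estimates $\hat\Pi f$ and $\Gamma=\hat\Pi\hat\Lambda\xi$ are unbiased for $\Pi f$ and $\Pi\Lambda\xi$, and*
$$\mathbb E\|\hat\Pi f-\Pi f\|^2\le\frac{(H+1)\|f\|^2}{N},\qquad \mathbb E\|\Gamma-\Pi\Lambda\xi\|^2\le\frac{(H+2)^2\beta^2}{N}.$$

**Proof.** Unbiasedness follows from linearity and independence. At each depth, the estimated conditional means of $f$ have mean squared error at most $\|f\|^2/N$. Centering in (1) cannot increase this error, and it makes the $H+1$ levels orthogonal in $\mathcal H$. This gives the first bound.

The errors in $\hat\Lambda\xi$ at different states are independent and centered, so $\mathbb E\|\hat\Lambda\xi-\Lambda\xi\|^2\le\beta^2/N$. Cauchy–Schwarz gives $\|\Lambda\xi\|^2\le(H+1)\beta^2$, and hence $\mathbb E\|\hat\Lambda\xi\|^2\le(H+2)\beta^2$. The two terms in
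$$\Gamma-\Pi\Lambda\xi=(\hat\Pi-\Pi)\hat\Lambda\xi+\Pi(\hat\Lambda-\Lambda)\xi$$
are uncorrelated. Their second moments sum to at most $((H+1)(H+2)+1)\beta^2/N$. ∎

**Lemma B.4.** *Under either rule, the output $Z$ satisfies $\mathbb EF(Z)\le-\mathrm{OPT}+\delta/4$.*

**Proof for Rule A.** On each path, $\phi$ is $(\lambda+1)$-Lipschitz for the norm $\max_j|\cdot|_2$. Hence $\sum_j|\xi_j|_2\le\lambda+1$.

For $\Delta\in\mathcal H$, Jensen's inequality gives $|\Delta(h_j)|_2^2\le E[\,|\Delta(h_H)|_2^2\mid h_j]$. Doob's maximal inequality then gives $P(\max_j|\Delta(h_j)|_2>y)\le\|\Delta\|^2/y^2$. Integrating the minimum of this bound and $1$ yields
$$E\max_j|\Delta(h_j)|_2\le2\|\Delta\|.$$
By (2), $\|\Lambda\xi\|\le2(\lambda+1)$, independently of $H$. Lemma B.3 now gives $\mathbb E\|\Gamma^n\|^2\le5(\lambda+1)^2$.

Since $Z^n-Z^*\in\mathcal L$, convexity and unbiasedness give
$$
\begin{aligned}
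\mathbb EF(Z^n)-F(Z^*)&\le\mathbb E\langle\Gamma^n,Z^n-Z^*\rangle\\
&=\frac{\mathbb E\|Z^n-Z^*\|^2-\mathbb E\|Z^{n+1}-Z^*\|^2}{2\eta}+\frac\eta2\,\mathbb E\|\Gamma^n\|^2.
\end{aligned}
$$
Also $\|Z^1-Z^*\|^2=\|\Pi Z^*\|^2\le(k+2)C$. Averaging over $n$ and using convexity, the error of the output is at most
$$\frac{(k+2)C}{2\eta T_A}+\frac{5\eta(\lambda+1)^2}{2}\le\frac\delta4.$$

**Proof for Rule B.** We use two standard facts for $q\ge2$.

- Multiplying the initial value and the increments of a real martingale by predictable numbers in $[-1,1]$ increases its $L^q$ norm by a factor of at most $q-1$ [Burkholder, 1984].
- In $L^q$, we have $|a+b|^2\le|a|^2+\langle\nabla|a|^2,b\rangle+(q-1)|b|^2$ (see Pinelis [1994]).

Define the path norm and its root mean square by
$$|\Delta|_{\rm path}=\Big(\sum_j|\Delta(h_j)|_q^q\Big)^{1/q},\qquad [\![\Delta]\!]=\big(\mathbb E\,E|\Delta|_{\rm path}^2\big)^{1/2}.$$
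The path norm is an $\ell_q$-sum of $n_0$ Euclidean norms. Euclidean spaces embed isometrically in $L^q$ through Gaussian variables, so the second fact applies to it. Moreover,
$$|\Delta|_{\rm path}^2\le\sum_j|\Delta(h_j)|_2^2,\qquad E|\Delta|^2_{\rm path}\le(H+1)\|\Delta\|^2.\tag{5}$$

*Size of the iterates.* Suppose that all coordinates of $f$ lie in $[-C,C]$. Apply Burkholder's inequality to the partial sums in (1), using Jensen's inequality for the $L^2(b_h)$ terms. This gives
$$E|\Pi f|_{\rm path}^q\le n_0((q-1)C)^q.$$
Since $n_0^{1/q}\le e$, we get $[\![\Pi f]\!]\le e(q-1)C$. By (5), Lemma B.3 and $N\ge(H+1)^2(k+2)$, we also have $[\![\hat\Pi f-\Pi f]\!]\le C$.

Thus $Z^*$, all points $Z^\circ+\hat\Pi f^n$, and their convex combinations $Z^n$ lie within $3qC$ of $Z^\circ$ in $[\![\cdot]\!]$. Any two of them are within $R$ of each other.

*Smoothness.* On a path, let $a$ be the vector of differences between the points $Z^n(h_j)$ and their nearest points in $K_{h_j}$. Let $\xi^n$ be $\lambda\nabla|a|^2_{\rm path}$, with $1$ subtracted from its $g$-coordinate. Keeping the nearest points fixed gives
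$$\phi(Z^n+\Delta)\le\phi(Z^n)+\sum_j\langle\xi_j^n,\Delta(h_j)\rangle_{h_j}+\lambda q|\Delta|_{\rm path}^2.\tag{6}$$
Because $\phi$ is convex, (6) also shows that $\xi^n$ is its gradient.

By (5), the Euclidean norm of $\xi^n$ is at most $2\lambda|a|_{\rm path}+1$. Since $Z^*$ is feasible, $|a|_{\rm path}\le|Z^n-Z^*|_{\rm path}$. Hence $(\mathbb E\beta^2)^{1/2}\le2\lambda R+1$ in Lemma B.3.

*Progress.* The choice of $f^n$ gives $\langle\Gamma^n,f^n-Z^*\rangle\le0$. Also $\|f^n-Z^*\|\le2C\sqrt{k+2}$. Therefore
$$\mathbb E\langle\Pi\Lambda\xi^n,f^n-Z^*\rangle\le2C\sqrt{k+2}\;\frac{(H+2)(2\lambda R+1)}{\sqrt N}\le\frac\delta8.$$
The last application of $\hat\Pi$ is unbiased, and
$$Z^\circ+\Pi f^n-Z^n=(Z^*-Z^n)+\Pi(f^n-Z^*).$$
Put $e_n=\mathbb EF(Z^n)-F(Z^*)-\delta/8$. Then (2), (6) and convexity give
$$e_{n+1}\le(1-\eta_n)e_n+\eta_n^2\lambda qR^2.$$
As $\eta_1=1$, induction yields $e_n\le4\lambda qR^2/n$ for $n\ge2$. At $n=T_B$, this is at most $\delta/8$. ∎

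**Completing the proof.** The penalties are nonnegative, so Lemma B.4 gives $\mathbb E\,EG\ge\mathrm{OPT}-\delta/4$.

Put $\bar d=\mathbb E\,Ed$. By Lemmas B.2 and B.4, the expected penalty is at most $5/4+2\bar d$. It is at least $4\bar d/\gamma$ under Rule A and at least $4\bar d^2/\gamma^2$ under Rule B. If $\bar d>\gamma$, both lower bounds exceed $2+2\bar d$, which is impossible. Hence $\bar d\le\gamma$, and Lemma B.2 gives
$$\mathbb E\,\hat u(\sigma_2')\ge\mathrm{OPT}-\frac\delta4-\frac{2\delta}5-\Big(1+\frac{30C}\delta\Big)\frac{\delta^2}{100C}\ge\mathrm{OPT}-\delta.\qquad∎$$

### B.3 Proof of Theorem 4.3

By an *evaluation* we mean computing a function at one state and all its ancestors, for all hands. The recursion has three kinds of calls.

- Computing $\xi^n$ on a path takes one evaluation of $Z^n$ and $H+1$ projections.
- Computing $\hat\Lambda\xi^n$ at a leaf takes $(H+1)N$ rollouts and the values of $\xi^n$ on them.
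- By (1), evaluating $\hat\Pi f$ takes at most $(HA+1)(k+1)N$ rollouts, the values of $f$ at their leaves, and at most one further value of $f$.

One iteration composes at most three sampled operators. Hence there is a polynomial $B$ in $H,A,k,N$ such that an evaluation of $Z^{n+1}$ takes at most $B$ evaluations of $Z^n$ and $B$ other operations. A play evaluates the output plan at no more than $HA+1$ states, and each constant $c$ in Section 4.3 can be found by sorting. Since $N$ is polynomial in $H,k,C,1/\delta$, and $\min\{T_A,T_B\}=O(T)$, the bound follows. ∎

### B.4 Proof of Theorem 5.1

The construction hides whether the model varies across chance moves or across P1's moves. Hiding the parity of the relevant levels of a tree is an idea from Zhan et al. [2012]. Notation in this proof and the next is local.

Let $\mathsf R_\alpha$ denote randomized query complexity with error $\alpha$. We use the theorem of Gavinsky et al. [2019]: for partial Boolean functions $f$ and $\psi$,
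$$\mathsf R_{1/3}(f\circ\psi)=\Omega\Big(\mathsf R_{4/9}(f)\sqrt{\mathsf R_{1/3}(\psi)}\Big),\tag{7}$$
where a separate copy of $\psi$ supplies each input of $f$.

**Subgames and slopes.** In each subgame, P2 either takes $1/2$ or gambles. After a gamble, P1 chooses the payoff $0$ or $1$. The model pays $1$ with probability $(1+\beta)/2$, where $\beta\in[0,1]$ depends on the subgame. The trunk consists of fair coins and binary moves of P1, at which the model is uniform. Thus $u^*=1/2$.

A P2 strategy assigns a gambling probability $r$ to each subgame. In a subtree, its *gain* is the mean of $\beta r$ under the model. Its *risk* is the largest mean of $r$ that P1 can induce. At the root, the payoff against the model is $(1+\text{gain})/2$ and the exploitability is $\text{risk}/2$.

Say that a subtree has *slope* $\beta$ and *capacity* $c$ if two conditions hold:

- Gain is always at most $\beta$ times risk.
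- For every $y\in[0,c]$, some strategy has risk $y$ and gain $\beta y$.

A subgame has slope $\beta$ and capacity $1$. A P1 node averages the slopes of its children and preserves their common capacity. A coin whose children have equal slopes preserves both slope and capacity.

**The gadget.** Let $L$ be a large power of two, and put $n=L^2$. The gadget begins with $n$ rounds, each consisting of a coin and a P1 move, with moves labeled $\pm1$. Each resulting state begins a *block*, in which further P1 moves select one of $4L$ *ports*. Each port carries a bit.

Define a distribution $\mathcal D_1$ on these bits as follows. Attach an independent uniform sign to every coin node. For each block, let $W$ be the sum of sign times move over the $n$ coins on its path, and let $\bar W$ be $W$ clipped to $[-L,L]$. Independently in each block, set a uniformly random set of $2L+\bar W$ bits to $1$. Define $\mathcal D_0$ in the same way, using the P1 nodes of the $n$ rounds instead of the coins.

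Suppose that ports with bits $0$ and $1$ lead to subtrees with slopes $\beta_0<\beta_1$ and capacity $c$. A block then has slope
$$\beta_0+(\beta_1-\beta_0)\Big(\frac12+\frac{\bar W}{4L}\Big).$$

On the support of $\mathcal D_0$, backward induction shows that each node's slope is the conditional mean of the block slope. This mean depends only on the partial sum and the number of terms remaining, so it does not change at a coin. By symmetry of $W$, the gadget has slope $\beta_0+(\beta_1-\beta_0)/2$ and capacity $c$.

On the support of $\mathcal D_1$, no block has slope above $\beta_0+3(\beta_1-\beta_0)/4$, so gain is at most this number times risk. The blocks with $W\ge L$ attain this slope. Every P1 strategy reaches them with the same probability $\rho$, and $\rho\ge1/8$ for large $L$ by the central limit theorem. Give each such block risk $y/\rho$, and all other blocks risk $0$. This shows that the gadget has slope $\beta_0+3(\beta_1-\beta_0)/4$ and capacity $c/8$.

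In particular, the two supports are disjoint. Let $\psi$ be the partial function equal to $i$ on the support of $\mathcal D_i$.

**The gadget is hard to read.** Fix $Q\le\sqrt L/4$ ports. The paths to their blocks form a tree with fewer than $Q$ branching nodes. Removing those nodes leaves segments, and each path meets at most $Q$ of them. Within a segment, the numbers of coins and P1 nodes differ by at most one, and the terms of $W$ are independent uniform signs.

Couple $\mathcal D_0$ and $\mathcal D_1$ so that, in each segment, all but at most one of these terms are matched. Each branching node adds a discrepancy of at most one. The two values of $W$ then differ by at most $2Q$ in every queried block.

Given the values of $W$, the probability of any pattern on the $Q$ ports is a product of $Q$ factors of the form
$$\frac{2L\pm\bar W-i}{4L-j},\qquad 0\le i\le j<Q.$$
Each numerator is at least $L-Q$ and changes by at most $2Q$ under the coupling. So the probability of each pattern under one distribution is at least $1-2Q^2/(L-Q)\ge5/6$ times its probability under the other.

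Apply this to each leaf of a decision tree of depth $Q$. The two laws of its transcript have total variation distance at most $1/6$. Hence $\mathsf R_{1/3}(\psi)>\sqrt L/4$.

**Composition.** Nest the gadget $D$ times, and give each final subgame $\beta\in\{0,1\}$ according to its bit. Let $\psi_D$ be the $D$-fold composition of $\psi$. Majority voting gives $\mathsf R_{4/9}=\Theta(\mathsf R_{1/3})$ for partial Boolean functions. Applying (7) to $\psi_D=\psi_{D-1}\circ\psi$ repeatedly yields
$$\mathsf R_{1/3}(\psi_D)=\Omega_D(L^{D/4})=\Omega_D(n^{D/8}).$$
The nested tree has capacity $c=8^{-D}$. Its slope is $\bar\beta+w$ if $\psi_D=1$ and $\bar\beta-w$ if $\psi_D=0$, where $w=4^{-D}/2$ and $\bar\beta$ depends only on $D$.

The game starts with a coin that leads either to this tree or to one subgame $S_0$ of slope $\bar\beta$. The depth is $O(Dn)$, so we can choose $n=\Theta(H/D)$ and pad to depth $H$. Note that $\varepsilon=c/4$ and $\delta=cw/32$.

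Consider an $(\varepsilon,\delta)$-optimal search. Let $r_0$ be its gambling probability in $S_0$, let $y$ be its risk in the nested tree, and let $\beta$ be the slope of that tree. Spending the whole budget on the better branch is feasible, so
$$r_0+y\le c+4\delta,\qquad \bar\beta r_0+\beta y\ge c\max\{\bar\beta,\beta\}-4\delta.$$
If $\psi_D=1$, these inequalities give $wr_0\le8\delta$, so $r_0\le c/4$. If $\psi_D=0$, they give $wr_0\ge wc-8\delta$, so $r_0\ge3c/4$.

Thus $O(1/c)$ independent runs of the search on the path to $S_0$ compute $\psi_D$ with error at most $1/3$. Each model query reveals at most one input bit. The search must therefore make $\Omega_D(H^{D/8})$ queries. ∎

### B.5 Proof of Theorem 5.2

We use recursive secret sharing [Shamir, 1979], with P1's hands enforcing consistency between the shares. Let $\mathbb F$ be a field whose size $Q$ is a power of two with $8D\le Q<16D$.

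**The game.** Play builds a public word $v$ over $\mathbb F$, starting from the empty word. At length $j<D$, P1 may quit for payoff $1/2$. Otherwise, chance enters a subgame $S_v$ with probability $1/(D+1-j)$, and appends a uniform letter with the remaining probability. At length $D$, play always enters $S_v$. If P1 never quits, a word of length $j$ is the final word with probability $Q^{-j}/(D+1)$.

In $S_v$ with $|v|<D$, P2 names an affine function $\ell_v:\mathbb F\to\mathbb F$. Its slope is her *label* for $v$. When $|v|=D$, she names a label directly, and P1 then chooses whether to pay a bonus.

With probability $1/2$, P1's hand is *idle*. Otherwise it is a uniform *test* $(j,i,a)\in\{0,\dots,D-1\}\times\mathbb F^2$. P2's payoff is $1/2$, with these adjustments:

- Against the idle hand, a bonus adds $1/2$.
- Against test $(j,i,a)$, she gains $1/(2Q)$ if the final word $v$ has length $j$ and $\ell_v(i)=a$.
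- Against the same test, she loses $1/2$ if the final word has length $j+1$, ends in $i$, and receives label $a$.

**Exploitability.** The idle hand minimizes P2's payoff by never paying a bonus. For test $(j,i,a)$, it suffices to consider quitting at length $j$. Continuing at a word $v$ of that length changes P2's expected payoff by
$$\frac{Q^{-j}}{2Q(D+1)}\Big(\Pr[\ell_v(i)=a]-\Pr[\text{label of }vi=a]\Big).$$
P1 continues when this is negative.

Let $T_j$ be the total variation distance between the laws of $\ell_v(i)$ and the label of $vi$, averaged over $v\in\mathbb F^j$ and $i\in\mathbb F$. Summing over hands, P2's worst-case payoff is
$$\frac12-\frac{1}{4D(D+1)Q^2}\sum_{j<D}T_j.\tag{8}$$
A consistent labeling makes every $T_j$ zero, so $u^*=1/2$.

**The model.** Choose a uniform true label for the empty word. For each word $v$ of length less than $D$, choose an affine function with that word's true label as its slope and an independent uniform intercept. Its value at $i$ is the true label of $vi$. The model never quits, and pays the bonus exactly when P2 names the true label.

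Let $e_j$ be the probability that P2 names a wrong label at a uniform word of length $j$. Against the model, the test adjustments cancel when summed over $a$. Hence
$$\hat u=\frac12+\frac{1-e_D}{4(D+1)}.\tag{9}$$
Naming the true functions and labels is $0$-safe and gives $e_D=0$.

Put $\delta=1/(32D(D+1)Q^2)=\Theta(D^{-4})$. By (8) and (9), a $(0,\delta)$-optimal search has $\sum_jT_j\le1/8$ and $e_D\le1/8$. Affine functions with different slopes agree at only one point, so
$$e_{j+1}\ge e_j-1/Q-T_j.$$
It follows that $e_0\le1/8+D/Q+1/8\le3/8$. In the subgame of the empty word, the search therefore names the true label with probability at least $5/8$.

**Few queries reveal nothing.** We claim that, in a subtree of height $i$, the joint law of any fixed set of fewer than $2^i$ leaf labels does not depend on the top label. This is trivial for $i=0$.

For $i>0$, at most one child contains $2^{i-1}$ or more of the chosen leaves. Given the children's labels, their subtrees are independent. By induction, the observations below every other child do not depend on that child's label. The label of the exceptional child is uniform whatever the top label is, because the intercept is uniform. This proves the claim.

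Each query reveals at most one leaf label. By the claim, every transcript of fewer than $2^D$ queries has the same probability for all values of the root label. Such a search names that label with probability $1/Q\le1/8$ on average over the model. This contradicts the bound of $5/8$. ∎
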